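# Tomography of quantum states with abstention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haah, Harrow, Ji, Wu and Yu showed that joint measurements learn a $d$-dimensional state of rank $r$ in trace distance from about $r$ times fewer copies than independent measurements. We ask how much of this advantage remains if a measurement may abstain and is judged only on the runs in which it answers. In trace distance none remains. Measuring $O(dr/\epsilon^2)$ copies in one random basis suffices, and joint measurements that abstain still need $\Omega(dr/\epsilon^2)$. In infidelity a doubly logarithmic factor survives: with measurements on $t$ copies at a time, the number of copies is
$$\Theta\Big(\frac{dr+r^2\ln\kappa}{\delta}\Big),\qquad \kappa=\min\{\lceil r/t\rceil,\ \ln(1/\delta)\}.$$
We also determine the effect of limited abstention. Independent detectors that each fail with probability at most $\beta$ need $\Theta\big(dr^2/((1+\beta r)\epsilon^2)\big)$ copies.

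**Table I.** Copies needed for rank at most $r$, with trace distance $\epsilon$ or infidelity $\delta$. Every entry of the last column is tight up to universal constants.

| Goal | Measurement | No abstention (Sec. II) | With abstention |
|---|---|---|---|
| $\epsilon$ | joint | $\Theta(dr/\epsilon^2)$ | $dr/\epsilon^2$ |
| $\epsilon$ | independent | $\Theta(dr^2/\epsilon^2)$ | $dr/\epsilon^2$ |
| $\epsilon$ | independent, loss $\beta$ | | $dr^2/((1+\beta r)\epsilon^2)$ |
| $\delta$ | joint | $\Theta(dr/\delta)$ | $dr/\delta$ |
| $\delta$ | independent | $\tilde\Theta(dr^2/\delta^2)$ for $r\ge2$ | $(dr+r^2\ln\min\{r,\ln\frac1\delta\})/\delta$ |
| $\delta$ | $t$ copies at a time | $\Omega\big(\frac{dr}{\delta}(1+\frac r{\sqrt t})\big)$ | $(dr+r^2\ln\kappa)/\delta$ |

How much of the advantage of entangled measurements in tomography comes from the obligation to give an answer? The question is suggested by the pretty good measurement of Haah et al. [1]. Its element for the estimate $\sigma$ is the product operator $\sigma^{\otimes n}$, rescaled by a different number on each Schur–Weyl component. The rescaling makes the elements sum to the identity, and it is the only place where entanglement enters. If abstention is allowed, the elements need not sum to the identity.

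We require that, for every input state, the estimate be accurate with probability $2/3$ conditioned on an answer being given. Abstention therefore cannot be used to skip difficult states. This is the guarantee one would report for an experiment that keeps only the runs in which every detector clicked.

Table I gives the resulting sample complexities. The optimal independent scheme measures all copies in the same random basis, using detectors of unequal efficiency. Conditioned on every copy being detected, that basis nearly diagonalizes the state. The scheme answers with exponentially small probability, and we prove that for general states this is unavoidable.

*Notation.* Throughout, $d\ge2$, $1\le r\le d$, and $\epsilon,\delta$ are below a small universal constant. All implied constants are universal. We write $\|\cdot\|_1,\|\cdot\|_2$ for Schatten norms, $E_{ij}=|i\rangle\langle j|$, and $dU$ for the Haar probability measure.

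## I. Accuracy measures and schemes

The trace distance is $T=\frac12\|\rho-\sigma\|_1$ and the fidelity is $F=\|\sqrt\rho\sqrt\sigma\|_1$. They satisfy
$$T\le\sqrt{2(1-F)},\qquad \|\sqrt\rho-\sqrt\sigma\|_2^2\le4(1-F).\tag{1}$$
The first is the Fuchs–van de Graaf inequality. The second follows from $F^2\le\operatorname{tr}\sqrt\rho\sqrt\sigma$, which is Hölder's inequality for $\rho^{1/4}(\rho^{1/4}\sigma^{1/4})\sigma^{1/4}$.

On positive semidefinite matrices, the Bures metric is given by $d_B(G,G')^2=\operatorname{tr}G+\operatorname{tr}G'-2F(G,G')$. It obeys $d_B(KK^\dagger,K'K'^\dagger)\le\|K-K'\|_2$.

Let $G>0$ have eigenvalues $g_i$, and let $G+\Delta\ge0$. In an eigenbasis of $G$, put $\chi^2=\sum_{i,j}2|\Delta_{ij}|^2/(g_i+g_j)$. We use the standard bounds
$$\|\Delta\|_1^2\le\chi^2\operatorname{tr}G,\qquad d_B(G+\Delta,G)^2\le\chi^2.\tag{2}$$
To see them, note that $(\operatorname{tr}O\Delta)^2\le\chi^2\operatorname{tr}GO^2$ for Hermitian $O$, by Cauchy–Schwarz. Taking $O=\operatorname{sgn}\Delta$ gives the first. For the second, use a basis in which the fidelity equals the classical fidelity of the diagonals $p$ of $G+\Delta$ and $q$ of $G$ [20]. Then $d_B^2\le\sum_i(p_i-q_i)^2/q_i$, and we take $O=\operatorname{diag}((p_i-q_i)/q_i)$.

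A **scheme** on $n$ copies consists of a finite measure $\nu$ on records $y$, unit vectors $v_y\in(\mathbb C^d)^{\otimes n}$, and estimates $\sigma_y$, with
$$\int|v_y\rangle\langle v_y|\,\nu(dy)\le I.$$
The remaining POVM element means "abstain". Every POVM with such an outcome can be refined to this form. The acceptance probability is $P(\rho)=\int\langle v_y|\rho^{\otimes n}|v_y\rangle\,\nu(dy)$.

The scheme **achieves** an accuracy goal if, for every $\rho$ of rank at most $r$, we have $P(\rho)>0$ and the goal is met with probability at least $2/3$ conditioned on acceptance.

A scheme has **block size $t$** if each $v_y$ is a tensor product over blocks of at most $t$ copies. The blocks may depend on $y$. This includes all adaptive protocols that measure at most $t$ copies at a time. Conversely, any such scheme can be run nonadaptively, with $P$ multiplied by a state-independent factor: draw $y$ with probability proportional to $\nu$, test each block for its factor of $v_y$, and accept if all tests pass.

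**Independent detectors of loss $\beta$** are a special case of block size 1. A shared random seed selects one POVM for each copy, and each POVM has a "no click" element that is at most $\beta I$. The scheme abstains exactly when some copy gives no click.

## II. Previous results

Without abstention, joint measurements need $\Theta(dr/\epsilon^2)$ copies in trace distance [1–3] and $\Theta(dr/\delta)$ in infidelity [1, 4–6]. Independent measurements achieve trace distance $\epsilon$ with $O(dr^2/\epsilon^2)$ copies [7]. Haah et al. proved a nearly matching lower bound for them, including the $1/\delta^2$ scaling in infidelity. Chen et al. [8] extended the bound $\Omega(d^3/\epsilon^2)$ to adaptive measurements.

Measurements on $t$ copies at a time were treated in [9–11]. Nayak and Zhou [11] obtained the rate $\Theta\big((dr/\epsilon^2)(1+r/\sqrt t)\big)$ for all ranks. Their lower bound allows adaptivity and shared randomness, so neither accounts for the improvement in Table I. Theorem 5 below extends the lower bounds of [3, 4] to arbitrary abstention. Theorem 6 extends that of [8] to separable measurements with exponentially small acceptance probability.

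Abstention has been studied for pure-state, phase and noisy-qubit estimation [12, 13], and for binary hypothesis testing [14]. Combes et al. [15] explain why its gains disappear when rejected runs are counted. Imitating entanglement by rejecting data goes back to the detection loophole in Bell tests [16]. We know of no earlier determination of the sample complexity of mixed-state tomography with abstention.

Several of our tools are borrowed.

- Finding an eigenbasis by rotating a fixed operator is the idea of Keyl's measurement [17]. The law of our accepted basis resembles the Harish-Chandra–Itzykson–Zuber density used in private matrix approximation [18].
- The divergence in (2) has been used for tomography in [21].
- Lemma 4 uses the estimator of [6], which is Hayashi's measurement [22] applied to a random purification.
- Our lower bounds follow the Fisher information approach of Gill and Massar [19] and of [10, 11]. The variance bound for blocks is in the spirit of spin-squeezing criteria [23].

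The new ingredient in the lower bounds is Eq. (12), which controls the benefit of abstention through the gradient of the acceptance probability.

## III. Derivatives on the unitary group

For a smooth function $f$ on $\mathbb U(d)$ and anti-Hermitian $\xi$, put $\partial_\xi f(U)=\frac{d}{ds}f(Ue^{s\xi})|_{s=0}$. Extend this complex-linearly to all matrices $\xi$, and write $\partial_{ij}=\partial_{E_{ij}}$. The product and chain rules hold. Invariance of the Haar measure gives $\int\partial_{ij}f\,dU=0$, known in random matrix theory as the Schwinger–Dyson equation.

If $X=U^\dagger GU$ with $G$ fixed, and $D$ is diagonal, then
$$\partial_{ij}X=XE_{ij}-E_{ij}X,\qquad \partial_{ij}X_{ij}=X_{ii}-X_{jj},\qquad \partial_{ij}\operatorname{tr}DX=(D_{jj}-D_{ii})X_{ji}.\tag{3}$$

**Lemma 1.** *Let $G>0$, and let $S,S'$ be disjoint sets of indices. Write the corresponding blocks of $U^\dagger GU$ as $\begin{pmatrix}A&C\\C^\dagger&B\end{pmatrix}$. Below, $i\in S$ and $j\in S'$.*

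*(a) For $\Theta=A^{-1}C$,*
$$\partial_{ij}\Theta_{ij}=1-(A^{-1})_{ii}\,(B-C^\dagger A^{-1}C)_{jj}\le1.$$

*(b) For the solution $\Theta$ of $A\Theta+\Theta B=C$, we have $\sum_{i,j}\partial_{ij}\Theta_{ij}\le|S||S'|$. If $S$ and $S'$ are singletons, the sum equals $(A-B)/(A+B)$.*

*Proof.* With $E=E_{ij}$, Eq. (3) gives $\partial A=-EC^\dagger$, $\partial B=C^\dagger E$ and $\partial C=AE-EB$. In case (a), it follows that $\partial\Theta=E-A^{-1}E(B-C^\dagger A^{-1}C)$. The matrix in parentheses is positive because $G>0$.

In case (b), differentiating the defining equation gives
$$A\,\partial\Theta+\partial\Theta\,B=(A-\Theta C^\dagger)E-E(B-C^\dagger\Theta).$$
The required sum is the trace of the linear map $E\mapsto\partial_E\Theta$. We may therefore compute it in eigenbases of $A$ and $B$, with eigenvalues $a_i$ and $b_j$. It equals
$$\sum_{i,j}\frac{a_i-(\Theta C^\dagger)_{ii}-b_j+(C^\dagger\Theta)_{jj}}{a_i+b_j}.$$
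In these bases $\Theta_{ij}=C_{ij}/(a_i+b_j)$. Hence $(\Theta C^\dagger)_{ii}\ge0$ and $(C^\dagger\Theta)_{jj}\le(C^\dagger A^{-1}C)_{jj}\le b_j$, so each summand is at most 1. For singletons the two terms containing $\Theta$ cancel. ∎

## IV. Tomography

**Theorem 2.** *(i) For $0<\beta\le1$, independent detectors of loss $\beta$, all measuring in one random basis, achieve trace distance $\epsilon$ with $O(dr/(\beta\epsilon^2))$ copies.*

*(ii) A scheme of block size $t$ achieves infidelity $\delta$ with $O((dr+r^2\ln\kappa)/\delta)$ copies.*

For $\beta\le1/r$, the upper bound in the third row of Table I is the lossless bound $O(dr^2/\epsilon^2)$ of [7].

We may assume $t\le r$. Divide $\{1,\dots,r\}$ into $M=\lceil r/t\rceil$ consecutive *windows* $S_1,\dots,S_M$ of size at most $t$. Define a diagonal matrix of efficiencies by
$$W_{ii}=1-\frac{\beta(a-1)}{2M}\quad(i\in S_a),\qquad W_{jj}=1-\beta\quad(j>r).$$
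Let $\mathcal P$ be the map that erases every off-diagonal entry of a matrix except those within a window. The scheme uses $2n$ copies.

1. Draw a Haar-random $U$, and put $X=U^\dagger\rho U$.
2. Measure $n$ copies in the basis $\{U|i\rangle\}$, registering outcome $i$ with probability $W_{ii}$. Abstain unless all $n$ copies register.
3. Use the other $n$ copies to obtain an estimate $\hat X$ of $\mathcal PX$. Output $U\hat XU^\dagger$.

For $t=1$, step 3 measures in the same basis without loss and returns the diagonal matrix of frequencies. For $t>1$ it is given by Lemma 4. In both cases its acceptance probability is constant. The law of $U$ conditioned on acceptance is therefore proportional to $g^n\,dU$, where
$$g=\operatorname{tr}WX\le1.$$
In this section $\mathbb E$ denotes expectation conditioned on acceptance.

### A. The accepted basis

Let $Y$ be the upper-left $r\times r$ block of $X$, and let $Z=\mathcal PY$ and $\tau=1-\operatorname{tr}Y$. For $\gamma>0$, let $\chi_\gamma^2$ be the quantity in (2) with $G=Z+(\gamma/r)I_r$ and $\Delta=Y-Z$.

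**Lemma 3.** *If $\rho$ has rank at most $r$, then*
$$\mathbb E\tau\le\frac{2dr}{\beta n},\qquad \mathbb E\chi_\gamma^2\le\frac{32r^2}{\beta n}(1+\ln M).\tag{4}$$
*For $t=1$ and $\gamma\le1/e$, we also have*
$$\mathbb E\chi_1^2\le\frac{6r^2}{\beta n},\qquad \mathbb E\chi_\gamma^2\le\frac{8r^2}{\beta n}\Big(2+\ln\ln\frac1\gamma\Big).\tag{5}$$

*Proof.* Integrating $\partial_{ij}(\Theta_{ij}g^n)$ and using (3) gives, for any smooth $\Theta_{ij}$,
$$\mathbb E\,\frac{\Theta_{ij}X_{ji}}{g}=\frac{\mathbb E\,\partial_{ij}\Theta_{ij}}{n(W_{ii}-W_{jj})}\qquad(W_{ii}\ne W_{jj}).\tag{6}$$

First we bound $\tau$, assuming $r<d$. Apply Lemma 1(a) to $G=\rho+\mu I$, with $\mu>0$, $S=\{1,\dots,r\}$ and $S'$ its complement. Here $W_{ii}-W_{jj}\ge\beta/2$. Summing (6) and using $g\le1$ gives
$$\mathbb E\operatorname{tr}C^\dagger(Y+\mu I)^{-1}C\le\frac{2r(d-r)}{\beta n}.$$
Write $X=KK^\dagger$, where $K$ has $\operatorname{rank}\rho$ columns and row blocks $K_1,K_2$. Almost surely $K_1$ is injective. As $\mu\downarrow0$, the matrix
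$$C^\dagger(Y+\mu I)^{-1}C=K_2K_1^\dagger(K_1K_1^\dagger+\mu I)^{-1}K_1K_2^\dagger$$
then increases to $K_2K_2^\dagger$, whose trace is $\tau$. Monotone convergence proves the first bound.

Next apply Lemma 1(b) to $G=\rho+(\gamma/r)I$ and windows $S_a,S_b$ with $a<b$. Call the resulting matrices $C^{ab},\Theta^{ab}$, and put $D_{ab}=\sum_{i,j}\partial_{ij}\Theta^{ab}_{ij}$. By definition,
$$\chi_\gamma^2=4\sum_{a<b}\operatorname{tr}\Theta^{ab}(C^{ab})^\dagger,$$
and each term is nonnegative. Windows at distance $k$ have efficiencies differing by $\beta k/2M$, so (6) yields
$$\mathbb E\chi_\gamma^2\le\frac{8M}{\beta n}\sum_{k=1}^{M-1}\frac1k\sum_{a=1}^{M-k}\mathbb ED_{a,a+k}.\tag{7}$$
Since $D_{ab}\le t^2$ and $Mt\le2r$, this proves (4).

Now let $t=1$, and put $\ell_i=\ln(1+rX_{ii}/\gamma)\ge0$. For $i<j$, Lemma 1(b) gives $D_{ij}=\tanh z$ with $z=(\ell_i-\ell_j)/2$.

Exchanging columns $i$ and $j$ of $U$ preserves $dU$ and reverses the sign of $z$. Of the two configurations, the one with $z>0$ has the larger $g$, because $W_{ii}>W_{jj}$. The function $z-\tanh z$ is odd, and is nonnegative for $z\ge0$. Hence $\mathbb E\tanh z\le\mathbb Ez$. Telescoping and concavity of the logarithm now give
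$$\sum_{i=1}^{r-k}\mathbb ED_{i,i+k}\le\frac12\,\mathbb E\sum_{i=1}^k\ell_i\le\frac k2\ln\Big(1+\frac r{k\gamma}\Big).$$
The left side is also at most $r$. Thus (7) becomes
$$\mathbb E\chi_\gamma^2\le\frac{8r}{\beta n}\sum_{k=1}^r\min\Big\{\frac rk,\ \frac12\ln\Big(1+\frac r{k\gamma}\Big)\Big\}.$$
For $\gamma=1$, use $\sum_{k\le r}\ln(1+r/k)=\ln\binom{2r}r\le2r\ln2$. For $\gamma\le1/e$, also use $\ln(1+r/k\gamma)\le\ln(1/\gamma)+\ln(1+r/k)$ and
$$\sum_{k=1}^r\min\Big\{\frac rk,\ln\frac1\gamma\Big\}\le\int_0^r\min\Big\{\frac ru,\ln\frac1\gamma\Big\}du=r\Big(1+\ln\ln\frac1\gamma\Big).$$
This proves (5). ∎

### B. Estimation within the windows

For $t=1$, the frequencies have expected classical $\chi^2$ divergence at most $d/n$ from the diagonal of $X$. Therefore
$$\mathbb E\|\hat X-\mathcal PX\|_1\le\sqrt{d/n},\qquad \mathbb E\,d_B(\hat X,\mathcal PX)^2\le d/n.\tag{8}$$
Larger windows are handled as follows.

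**Lemma 4.** *There is a scheme of block size $t$ whose acceptance probability on $X^{\otimes n}$ is a positive constant independent of the state $X$, and which satisfies $\mathbb E\,d_B(\hat X,\mathcal PX)^2\le4dr/n$.*

*Proof.* The range of $\mathcal P$ is an algebra of block-diagonal matrices, of dimension $N\le rt+d\le2dr$. Let $R=\sqrt{\mathcal PX}$. On the Hilbert–Schmidt unit sphere of this algebra, consider the probability density
$$\binom{n+N-1}{n}\,|\operatorname{tr}K^\dagger R|^{2n}$$
with respect to the uniform measure. Under this density, $\mathbb E|\operatorname{tr}K^\dagger R|^2=(n+1)/(n+N)$. Since $F(KK^\dagger,R^2)\ge|\operatorname{tr}K^\dagger R|$, the estimate $\hat X=KK^\dagger$ has $\mathbb E\,d_B^2\le2N/n$. It remains to produce this law with block size $t$.

The law of $KK^\dagger$ is unchanged if we average the density over $K\mapsto KV$, where $V=\bigoplus_aV_a$ is a Haar-random unitary of the algebra. The independent phases of the $V_a$ remove all cross terms. The average is thus a positive combination of products
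$$\prod_a\int|\operatorname{tr}V_a^\dagger K_a^\dagger R_a|^{2n_a}\,dV_a,\qquad\sum_an_a=n.$$

Let $\mathcal Q_\lambda$ and $\mathcal P_\lambda$ be the unitary-group and symmetric-group irreps, and let $s_\lambda$ be the character of $\mathcal Q_\lambda$. Schur–Weyl duality and Schur orthogonality give, for any square matrix $C$,
$$\int|\operatorname{tr}V^\dagger C|^{2k}dV=\sum_{\lambda\vdash k}\frac{(\dim\mathcal P_\lambda)^2}{\dim\mathcal Q_\lambda}s_\lambda(CC^\dagger)=\sum_{\lambda\vdash k}(\dim\mathcal P_\lambda)^2\int\langle\phi_\lambda|(V^\dagger CC^\dagger V)^{\otimes k}|\phi_\lambda\rangle\,dV.$$
Here $\lambda$ has no more rows than $C$, and $\phi_\lambda$ is a unit highest-weight vector. We take it to be the tensor product, over the columns of $\lambda$, of the antisymmetric states $|1\rangle\wedge\dots\wedge|c\rangle$, where $c$ is the column height. In our case $c\le t$ and $CC^\dagger=K_a^\dagger X_{aa}K_a$.

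The averaged density is therefore a mixture of terms $\langle v|X^{\otimes n}|v\rangle$, with nonnegative weights independent of $X$, where
$$v=\bigotimes_a(K_aV_a)^{\otimes n_a}\phi_{\lambda_a}.$$
Each $v$ is a product over blocks of at most $t$ copies. Normalize these vectors, absorb their squared norms into the weights, and divide by the total weight. The result is a scheme. Its acceptance probability is constant because the density integrates to 1 for every $X$. ∎

*Proof of Theorem 2.* Pad $Y$ and $Z$ with zeros when comparing them with $d\times d$ matrices. Let $\Pi$ project onto the first $r$ coordinates. Since $\|\sqrt X-\Pi\sqrt X\|_2^2=\tau$, we have $d_B(X,Y)\le\sqrt\tau$ and $\|X-Y\|_1\le2\sqrt\tau$. Also $d_B(Z,\mathcal PX)^2=\|Z-\mathcal PX\|_1=\tau$.

For (i), take $t=1$. By (2), $\|Y-Z\|_1^2\le2\chi_1^2$. The triangle inequality, Lemma 3 and (8) give
$$\mathbb E\|X-\hat X\|_1\le3\sqrt{\mathbb E\tau}+\sqrt{2\,\mathbb E\chi_1^2}+\sqrt{d/n}\le9\sqrt{\frac{dr}{\beta n}}.$$
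Markov's inequality proves (i).

For (ii), take $\beta=1$ and $\gamma=\delta/100$. Adding $(\gamma/r)I_r$ moves $Y$ or $Z$ by at most $\sqrt\gamma$ in Bures distance. Hence (2) gives
$$d_B(X,\hat X)\le2\sqrt\tau+2\sqrt\gamma+\chi_\gamma+d_B(\mathcal PX,\hat X),$$
and so
$$\mathbb E[1-F]\le0.08\,\delta+2\,\mathbb E\chi_\gamma^2+O(dr/n).$$
If $\kappa=\lceil r/t\rceil$, use (4). Otherwise run the scheme with windows of size 1 and use (5). In either case $\mathbb E\chi_\gamma^2=O(r^2(1+\ln\kappa)/n)$. The stated number of copies makes $\mathbb E[1-F]\le\delta/3$, and Markov's inequality applies again. ∎

## V. Lower bounds

**Theorem 5.** *Every scheme that achieves trace distance $\epsilon$ uses $\Omega(dr/\epsilon^2)$ copies. Every scheme that achieves infidelity $\delta$ uses $\Omega(dr/\delta)$ copies.*

**Theorem 6.** *(i) Independent detectors of loss $\beta\in[0,1]$ that achieve trace distance $\epsilon$ use $\Omega\big(dr^2/((1+\beta r)\epsilon^2)\big)$ copies.*

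*(ii) If a scheme of block size 1 achieves trace distance $\epsilon$ for $r=d$, then*
$$\frac{3n}{d}+\ln\frac{\max_\rho P(\rho)}{\min_\rho P(\rho)}=\Omega\Big(\frac{d^2}{\epsilon^2}\Big).$$

**Theorem 7.** *Every scheme of block size $t$ that achieves infidelity $\delta$ uses $\Omega((dr+r^2\ln\kappa)/\delta)$ copies.*

All three proofs use states of known spectrum and unknown eigenbasis. We sometimes restrict the inputs to a subspace of $\mathbb C^d$. This amounts to projecting each $v_y$ onto the tensor power of that subspace and absorbing its squared norm into $\nu$, which preserves the block size.

### A. Fisher information after acceptance

Fix a probability vector $x$, and let $\Lambda=\operatorname{diag}(x)$. Give the scheme copies of $\rho=U\Lambda U^\dagger$, with $U$ Haar-random. Put
$$\tilde v=(U^\dagger)^{\otimes n}v_y,\qquad f(U,y)=\langle\tilde v|\Lambda^{\otimes n}|\tilde v\rangle,\qquad \Xi=\iint|\tilde v\rangle\langle\tilde v|\,dU\,\nu(dy).$$
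The average acceptance probability is $\bar P(x)=\operatorname{tr}\Xi\Lambda^{\otimes n}$, which we assume is positive. Conditioned on acceptance, $(U,y)$ has law $f\,dU\,\nu(dy)/\bar P$, and $\mathbb E$ now refers to this law. If $\Lambda$ has rank at most $r$, a scheme that achieves a goal meets it with probability at least $2/3$ under this law.

The polynomial $\bar P$ is symmetric, is homogeneous of degree $n$, and has nonnegative coefficients. Its logarithmic derivatives $h_i=\partial\ln\bar P/\partial x_i$ therefore satisfy
$$h_i\ge0,\qquad\sum_ix_ih_i=n,\qquad h_i=h_j\ \text{ if }x_i=x_j.\tag{9}$$

Define the Fisher information $J_{ij}=\mathbb E|\partial_{ij}f/f|^2$. Since $f\ge0$, its derivatives vanish wherever $f$ does. For bounded test functions $\Theta_{ij}(U,y)$ with bounded derivatives in $U$, integration by parts gives $\mathbb E\,\partial_{ij}\Theta_{ij}=-\mathbb E[\Theta_{ij}\partial_{ij}f/f]$. By Cauchy–Schwarz, for real weights $c_{ij}$ on any set of pairs,
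$$\Big|\mathbb E\sum c_{ij}\,\partial_{ij}\Theta_{ij}\Big|^2\le\Big(\sum c_{ij}^2J_{ij}\Big)\,\mathbb E\sum|\Theta_{ij}|^2.\tag{10}$$

**Lemma 8.** *Let $x_i>x_j\ge0$. Every scheme satisfies*
$$J_{ij}\le x_ih_i.\tag{11}$$
*If the scheme has block size $t$, and $S$ is a set of indices that all have eigenvalue $x_i$, then*
$$\frac1{|S|}\sum_{i'\in S}J_{i'j}\le(x_i-x_j)\Big(h_i-h_j+\frac{2t}{|S|}h_j\Big).\tag{12}$$

Without abstention every $h_i$ equals $n$, and only the last term of (12) remains.

*Proof.* Let $q=x_j/x_i$, and let $\Gamma_{ij}=\sum_{a=1}^nE_{ij}^{(a)}$, where the superscript names the copy. Then $\Gamma_{ij}\Lambda^{\otimes n}=q\Lambda^{\otimes n}\Gamma_{ij}$, so
$$\partial_{ij}f=\langle\tilde v|[\Gamma_{ij},\Lambda^{\otimes n}]|\tilde v\rangle=-(1-q)\langle\tilde v|\Lambda^{\otimes n}\Gamma_{ij}|\tilde v\rangle.\tag{13}$$

The operator $\Xi$ commutes with every $U^{\otimes n}$, and hence with $\Lambda^{\otimes n}$ and every $\Gamma_{ij}$. Thus $\omega=\Xi\Lambda^{\otimes n}/\bar P$ is a state. Put $N_i=\operatorname{tr}\omega\Gamma_{ii}=x_ih_i$. Cyclicity of the trace gives $\operatorname{tr}\omega\Gamma_{ji}\Gamma_{ij}=q\operatorname{tr}\omega\Gamma_{ij}\Gamma_{ji}$. Since $[\Gamma_{ij},\Gamma_{ji}]=\Gamma_{ii}-\Gamma_{jj}$, we obtain
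$$\operatorname{tr}\omega\Gamma_{ij}\Gamma_{ji}=\frac{N_i-N_j}{1-q},\qquad \operatorname{tr}\omega\Gamma_{ji}\Gamma_{ij}=\frac{q(N_i-N_j)}{1-q}.\tag{14}$$
Cauchy–Schwarz in (13) gives $|\partial_{ij}f|^2\le(1-q)^2f\,\langle\tilde v|\Gamma_{ji}\Lambda^{\otimes n}\Gamma_{ij}|\tilde v\rangle$. Integrating,
$$J_{ij}\le(1-q)^2\operatorname{tr}\omega\Gamma_{ij}\Gamma_{ji}=(1-q)(N_i-N_j)\le N_i.$$
This is (11).

For (12), suppose first that $\Lambda>0$. The unit vector $u=(\Lambda^{1/2})^{\otimes n}\tilde v/\sqrt f$ is a product over blocks, and $\mathbb E|u\rangle\langle u|=\omega$. Write $\langle\cdot\rangle$ for expectation values in $u$. Equation (13) becomes
$$J_{ij}=\frac{(1-q)^2}{q}\,\mathbb E|\langle\Gamma_{ij}\rangle|^2.\tag{15}$$
Let $V_{ij}=\langle\Gamma_{ji}\Gamma_{ij}\rangle-|\langle\Gamma_{ij}\rangle|^2$. We claim that
$$\sum_{i'\in S}V_{i'j}\ge(|S|-2t)\langle\Gamma_{jj}\rangle.\tag{16}$$
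Both sides are additive over tensor factors, so it suffices to consider one block. On that block,
$$\sum_{i'\in S}\Gamma_{ji'}\Gamma_{i'j}=|S|\,\Gamma_{jj}+\sum_{a<b}T_{ab},$$
where $T_{ab}$ swaps copies $a$ and $b$ on the span of $\{|i'j\rangle,|ji'\rangle:i'\in S\}$ and vanishes on its complement. We have $\pm T_{ab}\le E_{jj}^{(a)}+E_{jj}^{(b)}$. Therefore
$$(|S|-t+1)\,\Gamma_{jj}\le\sum_{i'\in S}\Gamma_{ji'}\Gamma_{i'j}\le(|S|+t-1)\,\Gamma_{jj}.$$
The sum $\sum_{i'\in S}|\langle\Gamma_{i'j}\rangle|^2$ is invariant under a change of orthonormal basis in the span of $S$. Choose a basis in which at most one term is nonzero. The upper inequality for a one-element set then bounds this sum by $t\langle\Gamma_{jj}\rangle$. Subtracting from the lower inequality proves (16).

Combining (14)–(16), the left side of (12) is at most
$$\frac{(1-q)^2}{q}\Big[\frac{q(N_i-N_j)}{1-q}-N_j+\frac{2t}{|S|}N_j\Big]=(x_i-x_j)\Big[h_i-h_j+(1-q)\frac{2t}{|S|}h_j\Big].$$
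This proves (12) for $\Lambda>0$. In general, apply it to $(1-\theta)\Lambda+\theta I/d$ and let $\theta\downarrow0$. The right side is continuous, and Fatou's lemma applies to the left. ∎

### B. Joint measurement

The next lemma turns accuracy in trace norm into a lower bound on Fisher information.

**Lemma 9.** *Let $\Pi$ project onto the first $p\le d/2$ coordinates, and let $0<\eta\le1/7$. Suppose each record determines a rank-$p$ projector $Q_y$, and that $\|U^\dagger Q_yU-\Pi\|_1\le\eta p$ with conditional probability at least $2/3$. Then*
$$\sum_{i\le p<j}J_{ij}\ge\frac{p(d-p)^2}{576\,\eta^2}.$$

*Proof.* Apply Lemma 1(a) to $G=(1+\eta^2)I-Q_y$, with $S=\{1,\dots,p\}$ and $S'$ its complement. Let $s_1,\dots,s_p$ be the sines of the principal angles between $U^\dagger Q_yU$ and $\Pi$. Decomposing the pair of projectors into $2\times2$ blocks shows that:

- $\|U^\dagger Q_yU-\Pi\|_1=2\sum_ks_k$;
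- $A$ has eigenvalues $\eta^2+s_k^2$;
- $B-C^\dagger A^{-1}C$ has eigenvalues $\eta^2(1+\eta^2)/(\eta^2+s_k^2)$, together with $d-2p$ eigenvalues equal to $1+\eta^2$;
- $\|\Theta\|_2^2=\sum_ks_k^2(1-s_k^2)/(\eta^2+s_k^2)^2\le p/4\eta^2$.

On the event in the hypothesis, at least half of the $s_k$ are at most $\eta$. On that event $\operatorname{tr}A^{-1}\ge p/4\eta^2$ and $\operatorname{tr}(B-C^\dagger A^{-1}C)\ge(d-p)/4$. Both traces are always positive. Hence
$$-\mathbb E\sum_{i\le p<j}\partial_{ij}\Theta_{ij}\ge p(d-p)\Big(\frac1{24\eta^2}-1\Big)\ge\frac{p(d-p)}{48\eta^2}.$$
Now apply (10) with $c_{ij}=1$. ∎

*Proof of Theorem 5.* Take $p=\min\{r,\lfloor d/2\rfloor\}$ and $\Lambda=\Pi/p$. Replace each estimate by a closest state, in trace norm, of the form $Q_y/p$. This at most doubles the error, so Lemma 9 applies with $\eta=4\epsilon$. On the other hand, (9) and (11) give $\sum_{i\le p<j}J_{ij}\le n(d-p)$. Therefore
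$$n\ge\frac{p(d-p)}{9216\,\epsilon^2}=\Omega(dr/\epsilon^2).$$
The infidelity bound follows from (1). ∎

### C. Independent measurement

*Proof of Theorem 6.* (i) By Theorem 5 we may assume $\beta\le1/2$. Use the same $p$, $\Lambda$ and $\eta$ as in that proof. For a given seed, let $W_a$ be the sum of the click elements on copy $a$, and put $\tilde W_a=U^\dagger W_aU$. Then $(1-\beta)I\le\tilde W_a\le I$, and $\bar P$ is the average of $\prod_a\operatorname{tr}\tilde W_a\Lambda$ over $U$ and the seed.

It follows that $h_i$ is a weighted average of $\sum_a(\tilde W_a)_{ii}/\operatorname{tr}\tilde W_a\Lambda$, with weights independent of $i$. Thus $h_j\le2n$ and $h_i-h_j\le2\beta n$. Lemma 9 and (12) give
$$\frac{p(d-p)^2}{576\,\eta^2}\le(d-p)\Big(2\beta n+\frac{4n}p\Big),$$
which proves (i).

(ii) Restrict the inputs to dimension $2p$, where $p=\lfloor d/2\rfloor\ge d/3$. For $s\in[1/4,1/2]$, take
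$$\Lambda_s=\frac{(1+s)\Pi+(1-s)(I-\Pi)}{2p},\qquad \varphi(s)=\ln\bar P(\Lambda_s).$$
These are the spectra of the second packing net of [1]. Rounding the estimate to the orbit of $\Lambda_s$ gives the hypothesis of Lemma 9 with $\eta=16\epsilon$.

For $i\le p<j$ we have $x_i-x_j=s/p$ and $h_i-h_j=2\varphi'(s)$. Equation (9) gives $h_j\le4n$. Lemma 9 and (12) therefore imply
$$\frac{p^3}{576\,\eta^2}\le ps\Big(2\varphi'(s)+\frac{8n}p\Big),\qquad\text{so}\qquad \varphi'(s)+\frac{4n}p\ge\frac{p^2}{576\,\eta^2}.$$
Integrating over $s$ gives
$$\varphi(\tfrac12)-\varphi(\tfrac14)+\frac np\ge\frac{p^2}{2304\,\eta^2}.$$
Each $\bar P(\Lambda_s)$ lies between $\min P$ and $\max P$, and (ii) follows. ∎

### D. Infidelity with blocks of copies

We use a spectrum with many geometrically spaced levels. By (12), abstention helps to resolve two levels only to the extent that $h$ drops between them. The total drop is $O(n)$, so most pairs of nearby levels receive little help.

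*Proof of Theorem 7.* Put
$$L=\Big\lfloor\min\big\{\sqrt{r/4t},\ \log_4(1/\delta)\big\}\Big\rfloor.$$
If $L<2500$, then $\kappa$ is bounded and Theorem 5 suffices. Otherwise let $m=\lfloor r/L\rfloor$ and $H=\sum_{k=1}^{L-1}1/k$. Then
$$mL\ge r/2,\qquad 2t/m\le1/L,\qquad 4^L\delta\le1,\qquad H\ge\ln L\ge\tfrac13\ln\kappa.$$

Restrict the inputs to dimension $mL$. Divide the indices into levels $a=0,\dots,L-1$ of size $m$. Give level $a$ the eigenvalue $x_{(a)}=4^{-a}x_{(0)}$, and let $h_{(a)}$ be the common value of $h$ on it. Normalization gives $mx_{(0)}\ge3/4$, so every eigenvalue is at least $4^{-L}/m$.

All sums over pairs below have $i$ in some level $a$ and $j$ in a level $a+k$ with $k\ge1$. We apply (10) with
$$c_{ij}=\frac1{k(\sqrt{x_i}-\sqrt{x_j})}.$$

*The Fisher information.* By (9), $h_{(0)}\le4n/3$. Apply (12) with $S$ equal to level 0. Its left side is nonnegative, so $(1-1/L)h_{(a)}\le h_{(0)}$. Thus $0\le h_{(a)}\le2n$ for every $a$.

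The factor $c_{ij}^2(x_i-x_j)=k^{-2}(1+2^{-k})/(1-2^{-k})$ depends only on $k$ and is at most $3/k^2$. For fixed $k$, telescoping gives
$$\sum_{a=0}^{L-1-k}\Big(h_{(a)}-h_{(a+k)}+\frac{2t}mh_{(a+k)}\Big)\le2nk+2n\le4nk.$$
Summing (12) over all pairs of levels, we obtain
$$\sum c_{ij}^2J_{ij}\le12\,nm^2H.\tag{17}$$

*The test function.* Let $R=U^\dagger R_yU$, where $R_y$ is the compression of $\sqrt{\sigma_y}$ to our subspace. Put
$$\Delta=R-\sqrt\Lambda,\qquad z=\frac{\|\Delta\|_2^2}{4\delta},\qquad\Theta_{ij}=e^{-z}R_{ij}.$$
By (1), $z\le1$ with probability at least $2/3$, so $\mathbb Ee^{-z}\ge0.24$. Since $\sum|R_{ij}|^2\le\|\Delta\|_2^2/2=2\delta z$, we have
$$\sum|\Theta_{ij}|^2\le2\delta ze^{-2z}\le\delta.\tag{18}$$
Equation (3) gives $\partial_{ij}z=(\sqrt{x_i}-\sqrt{x_j})R_{ji}/2\delta$. Therefore
$$\sum c_{ij}\,\partial_{ij}\Theta_{ij}=e^{-z}\Big[\sum\frac1k+\sum c_{ij}(\Delta_{ii}-\Delta_{jj})-\frac1{2\delta}\sum\frac{|R_{ij}|^2}k\Big].$$

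The first sum equals $m^2\sum_{k<L}(L-k)/k\ge m^2LH/2$. The last term has magnitude at most $z$.

For the middle sum, note that $\sqrt{x_i}-\sqrt{x_j}\ge\sqrt{x_j}$, so $c_{ij}\le2^L\sqrt m/k$. Each index has at most $2m$ partners at level distance $k$. Also $\sum_i|\Delta_{ii}|\le\sqrt{4mL\delta z}$. The magnitude of the middle sum is thus at most
$$2mH\cdot2^L\sqrt m\cdot\sqrt{4mL\delta z}\le4m^2H\sqrt{Lz}.$$
Using $\sqrt z\,e^{-z}\le1/2$, $ze^{-z}\le1$ and $L\ge2500$, we conclude that
$$\mathbb E\sum c_{ij}\,\partial_{ij}\Theta_{ij}\ge0.12\,m^2LH-2m^2H\sqrt L-1\ge\frac{m^2LH}{16}.\tag{19}$$

Substituting (17)–(19) into (10) gives
$$n\ge\frac{(mL)^2H}{3072\,\delta}=\Omega\Big(\frac{r^2\ln\kappa}\delta\Big).$$
Together with Theorem 5, this proves the claim. ∎

## VI. Discussion

Product operators can single out a state in trace distance from as few copies as entangled operators can. The factor $r$ between independent and joint tomography arises only when the operators must also sum to the identity. In infidelity, a small part of the advantage does not depend on this requirement. For $r=d$ it is a factor of order $\ln\min\{d,\ln(1/\delta)\}$, and blocks of order $d$ copies remove it.

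For general states, Theorems 2 and 6 give a threshold. Suppose a single-copy scheme must accept every state with probability at least $e^{-k}$. There are constants $c_1,c_2>0$ such that its optimal sample complexity is $\Theta(d^3/\epsilon^2)$ for $k\le c_1d^2/\epsilon^2$, and $\Theta(d^2/\epsilon^2)$ for $k\ge c_2d^2/\epsilon^2$. The second case uses $\beta=1/2$, for which our scheme accepts with probability at least $2^{-n}$.

These schemes save no copies once rejected runs are counted. They do bear on experiments that report accuracy conditioned on full detection. Comparing Table I with [11], a loss $\beta\ge1/r$ lets independent detectors match lossless joint measurements on about $(\beta r)^2$ copies at a time. A loss of $O(1/r)$ changes only the constant.

Two tradeoffs remain open. For $r\ll d$, we have found the optimal dependence on detector loss, but not the least abstention needed by an arbitrary single-copy scheme. In infidelity, we have found the optimum under unrestricted abstention, but not its dependence on $\beta$.
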